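# Joint Caching and Forwarding with Capacity Slack: Tight Worst-Case Bounds on Write Cost at Catalog-Independent Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Cache writes are costly, and a congested network cannot avoid them without building up queues. We determine how close an online caching and forwarding policy can come to the least write cost achievable in hindsight. We consider arbitrary networks with multi-tier caches, link capacities and shared readout rates. As in the virtual plane of the VIP framework, request volume is divisible, and admissions are instantaneous and use no link capacity. The benchmark is the best offline schedule that obeys a given backlog bound and leaves a fraction $\varepsilon$ of every capacity unused.

For every sufficiently large $D$, we give a centralized randomized policy with the following guarantee. On any fixed request sequence that the benchmark can serve, every request is served within time $D$. The expected cost up to time $T$ is at most $O(H/\varepsilon)$ times that of the benchmark, plus $O(T/D)$. Here $H=\sum_n\ln(1+J_n)$, and $J_n$ is the number of tiers at node $n$. The threshold on $D$ and the constant in the last term depend on the network and the benchmark's parameters, but not on catalog size or cache sizes.

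Both terms are necessary in the worst case. For small $\varepsilon$ and $m$ caching nodes with boundedly many tiers each, the optimal ratio at catalog-independent delay is $\Theta(m/\varepsilon)$. Deterministic policies need a ratio exponential in $m$.

## 1 Introduction

Flash storage allows a router to cache millions of objects, but each admission consumes energy and wears out the device. An operator therefore wants to write as little as possible while keeping the load on every link and device within its capacity. These decisions are coupled across the network, since an eviction at one node moves traffic onto links and caches elsewhere.

Mutlu and Yeh [1] formulated this trade-off for multi-tier caches and studied it under i.i.d. requests. Their benchmark is the least long-run write cost of a stabilizing policy. That cost is zero throughout the interior of the stability region, because placements can be time-shared arbitrarily slowly. It does not measure the writes that a network must make because demand changes. We therefore allow arbitrary demand and compare with the best schedule in hindsight.

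If delay may grow with cache size, the problem is easy: collect requests for a long period, solve that period offline, and amortize the cost of refilling the caches. Large caches make this useless. We seek a policy whose delay and competitive ratio are both independent of catalog size and cache sizes.

Our contributions, in the model of Section 3, are the following.

- **A competitive policy for every network** (Theorem 2). Against a benchmark with slack $\varepsilon$ and bounded backlog, it has delay $D$ and expected cost $O(H/\varepsilon)\,\mathrm{OPT}+O(T/D)$, for all $D$ above a threshold. It handles unequal object sizes and shared readout bandwidth, both left open in [1].
- **Matching worst-case lower bounds** (Theorem 4). For small $\varepsilon$, some networks with $m$ single-tier caches force ratio $\Omega(m/\varepsilon)$, and ratio $\varepsilon2^{\Omega(m)}$ for deterministic policies. These networks have exponentially many cacheless nodes. Networks of size $m^{1+o(1)}$ still force $m^{1-o(1)}/\varepsilon$ for a suitable $\varepsilon=m^{-o(1)}$. Any ratio independent of cache size requires the term $\Omega(T/D)$.
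- **A consequence for paging without delay** (Theorem 3). For $\ell$ tiers with different write costs, we obtain ratio $O(\varepsilon^{-1}\log(\ell+1))$. Each tier needs $1+\varepsilon$ times its offline capacity, plus $O(\varepsilon^{-1}\log\Phi)$ slots, where $\Phi$ is the cost of filling all tiers in units of the cheapest write.

These results concern what an online policy can achieve against demand fixed in advance. Our policy is centralized and keeps a table with $e^H$ entries per object. We make no claim about its running time.

## 2 Related Work

The VIP framework [2] applies backpressure to per-object counters, and [1] adds cache tiers and replacement penalties. Reconfiguration costs have also been studied in cloud network control [3] and wireless scheduling [4]. These analyses assume stationary arrivals.

We do not use Theorem 2 of [1], which cannot hold as printed. Since its benchmark is zero, it would give vanishing write cost with uniformly bounded backlog. Consider one cache slot with readout rate 4, a link of capacity 1, and two objects that each receive 2 requests per time slot. These rates are interior to the stability region. Over $t$ slots without a replacement, the backlogs sum to at least $t(t-1)/2$. Average backlog thus diverges as the replacement rate tends to zero.

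For one cache, Sleator and Tarjan [5] showed that capacity slack $\varepsilon$ gives a ratio $O(1/\varepsilon)$ independent of cache size. Distributed paging [6, 7] considers networks, but measures communication cost or congestion and allows polylogarithmic losses. Paging with delay has a tight logarithmic ratio for one cache without bandwidth limits [8].

The closest general result is that of Bhattacharya, Buchbinder, Levin and Saranurak [9]. They maintain a *fractional* solution to changing packing and covering constraints with slack $\varepsilon$. Their movement ratio is $O(\varepsilon^{-1}\log(d/\varepsilon))$, where $d$ is the sparsity of a covering constraint, and they show that the dependence on $\varepsilon$ is nearly optimal. Placing whole objects contains set cover, for which their rounding loses far more than $1+\varepsilon$ in solution size. Theorem 4 shows that our problem admits no ratio that is polynomial in $1/\varepsilon$ and polylogarithmic in network size.

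Paging with tier-dependent write costs is the weighted $k$-server problem on a uniform metric [10]. Without augmentation, its randomized ratio is exponential in the number of slots [11]. With $\ell$ tiers, Gupta, Kumar and Panigrahi [12] obtain ratio $O(\ell^2\log\ell)$ in polynomial time, using $2\ell$ times the offline capacity.

Several of our tools have earlier origins. Decomposition by resource prices is standard in static cache optimization; see, for example, [13]. Once resources are priced, each object faces a metrical task system [14]. Our rule for it follows Sellke's functional Steiner point [15], with one sampled perturbation in place of an average and an exponential-type law as in [16]. For a single node, a logarithmic guarantee of this kind is known [17]. We also use preemptive open-shop scheduling [18] and correlated sampling [19]. Hiding a codeword from an online algorithm is an idea used in [20].

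## 3 System Model

The network is a finite directed graph. Requests can be forwarded over link $e$ at total rate $C_e>0$, which represents the capacity available to the returning data. Each object $k$ in a finite catalog has size $z_k\in(0,1]$ and a source that is reachable from every node.

Node $n$ has $J_n\ge0$ cache tiers, and $M=\sum_nJ_n\ge1$. Tier $j$ has storage $L_j\ge1$ and readout rate $C_j>0$, shared among the objects it holds. Admitting $k$ to $j$ costs $z_kc_j$, where $c_j>0$ includes the cost of the eventual eviction. Caches start empty and hold whole objects.

As in [1], an object occupies at most one tier per node. Let $\mathcal S$ be the family of sets of tiers that obey this rule; we call its members *placements*. For a set $S$ of tiers, write $c(S)=\sum_{j\in S}c_j$, and let $S_n$ be its part at node $n$. Let $\mathcal E$ be the set of all links and tiers, and define
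$$C_{\min}=\min_{e\in\mathcal E}C_e,\qquad \kappa=\sum_{e\in\mathcal E}\frac{C_e}{C_{\min}},\qquad H=\ln|\mathcal S|=\sum_n\ln(1+J_n).$$
Note that $M\le|\mathcal E|\le\kappa$.

Time is continuous. A request for $k$ adds volume $z_k$ to a queue at a node other than its source. Volume is divisible and can be forwarded over links. It is removed when it reaches the source, or when it is read from a tier at its current node that holds $k$. The *backlog* is the total queued volume. A policy has *delay* $D$ if it removes every request completely within time $D$.

We keep the immediate-access assumption of [1, 2]: an admission is instantaneous and uses no link capacity. Some assumption of this kind is needed. Suppose that admissions had to cross the only link into a fast cache of size $L$. After a long silence, request $L/2$ random objects from a huge catalog at twice the link rate. An offline schedule has prefetched them, whereas an online policy suffers delay proportional to $L$.

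An *$(\varepsilon,B)$-schedule* is an offline schedule that at all times has backlog at most $B$ and uses at most a fraction $1-\varepsilon$ of every $C_e$ and $L_j$. A request sequence is *$(\varepsilon,B)$-feasible* if it has such a schedule. We write $\mathrm{OPT}(T)$ for the infimum of the cost of these schedules in $[0,T)$. The sequence does not depend on the policy's random choices and is otherwise arbitrary.

## 4 Control Plane

The control plane solves a relaxed problem in which capacities need only hold in expectation. It makes independent random decisions for different objects and coordinates them through common prices.

### 4.1 Plans and Budgets

The control plane runs in rounds $t=1,2,\dots$ and has a budget vector $b$ with positive entries. In round $t$, each object $k$ is shown a finite nonempty set of *plans* and selects one, $p_t^k$. A plan $p$ has a placement $S(p)\in\mathcal S$, a surcharge $g(p)\ge0$ and a usage vector $u(p)\ge0$. With $S_t^k=S(p_t^k)$ and $S_0^k=\emptyset$, the cost of the first $N$ rounds is
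$$\sum_{t\le N}\sum_k\Big(z_k\,c(S_t^k\setminus S_{t-1}^k)+g(p_t^k)\Big).$$
For a price vector $\pi\ge0$, let $f_t^k(S;\pi)$ be the minimum of $g(p)+\pi\cdot u(p)$ over the available plans with placement $S$. It is $\infty$ if there is no such plan.

### 4.2 Joint Caching and Forwarding Algorithm

**Algorithm 1.** Set $W_0^k(S)=z_kc(S)$. For each object $k$ and each tier $j$, located at node $n$, draw an independent $\theta_j^k\in(0,z_kc_j)$ with
$$\Pr[\theta_j^k>y]=\frac{(1+J_n)^{1-y/(z_kc_j)}-1}{J_n},\qquad 0\le y\le z_kc_j. \tag{1}$$
These values are drawn once. Write $\theta^k(S)=\sum_{j\in S}\theta_j^k$. Round $t$ has four steps.

*Pricing.* Choose $\pi_t\ge0$ to maximize the concave function
$$G_t(\pi)=\sum_k\mathbb E\min_{S\in\mathcal S}\big\{W_{t-1}^k(S)+f_t^k(S;\pi)-\theta^k(S)\big\}-\pi\cdot b. \tag{2}$$

*Caching.* Let $S_t^k$ attain the minimum in (2) for $\pi_t$ and the drawn $\theta^k$. It is almost surely unique, since the $\theta_j^k$ have densities.

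*Forwarding.* For each $k$ and each available placement $S$, fix a distribution on the plans attaining $f_t^k(S;\pi_t)$. Draw $p_t^k$ from the distribution for $S_t^k$, using fresh randomness. The distributions are chosen so that $\bar u_t=\sum_k\mathbb E\,u(p_t^k)$ satisfies
$$\bar u_t\le b,\qquad \pi_t\cdot\bar u_t=\pi_t\cdot b. \tag{3}$$

*Update.* Set
$$W_t^k(S)=\min_{S'\in\mathcal S}\big\{W_{t-1}^k(S')+f_t^k(S';\pi_t)+z_kc(S\setminus S')\big\}. \tag{4}$$

The expectations in (2) and (3) are unconditional. Hence the prices, the distributions and the tables $W_t^k$ depend only on the input, and not on the drawn values.

### 4.3 Cost Analysis

A *reference with slack $\delta>0$* is any selection of plans, possibly random and offline, whose expected total usage is at most $(1-\delta)b$ in each round.

**Lemma 1.** *If a reference exists, then $G_t$ has a maximizer, and (3) can be satisfied at every maximizer.*

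*Proof.* Substituting the reference plans in (2) gives $G_t(\pi)\le\text{const}-\delta\,\pi\cdot b$. Since $G_t$ is continuous, it has a maximizer $\pi_t$.

Let $\mathcal U$ be the set of vectors $\bar u_t$ obtainable in the forwarding step. It is a polytope. Because each $S_t^k$ is almost surely unique, dominated convergence shows that the derivative of $G_t$ at $\pi_t$ in direction $v$ is $\min_{u\in\mathcal U}v\cdot(u-b)$.

If (3) cannot be met, then $\mathcal U-b$ is disjoint from the closed convex cone $\{y\le0:\pi_t\cdot y=0\}$. Strict separation gives a vector $v$ with $v\cdot y\le0$ on the cone and $v\cdot(u-b)>0$ on $\mathcal U$. The first property gives $v_i\ge0$ wherever $\pi_{t,i}=0$. Thus $v$ is a feasible direction of ascent, a contradiction. ∎

**Theorem 1 (Control Plane Cost).** *Suppose that the first $N$ rounds have a reference with slack $\delta\in(0,1)$ and expected cost $Z$. Under Algorithm 1, the plan sequences of different objects are independent, and expected usage is at most $b$ in each of these rounds. Their expected cost is at most $(2H+1)Z/\delta$.*

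The proof is in Appendix A. It bounds each object's writes by its offline optimum at the posted prices, and then uses the slack to bound the prices.

## 5 Data Plane

We now convert the control plane's decisions into a policy that obeys every constraint of Section 3 with probability one. Immediate access remains in force.

Set $F=D/3$, and call $[(t-1)F,tF)$ frame $t$. The requests of frame $t$ form round $t$ of the control plane. They are forwarded in frame $t+1$ and read in frame $t+2$.

*Plans.* Let $a^k$ be the volume requested for $k$ in the frame. A *routing* $x$ splits this volume among simple paths that lead from its entry nodes to the source or to a tier. It puts a load $x_e\in[0,a^k]$ on each $e\in\mathcal E$. We require
$$\sum_{j\text{ at }n}x_j/C_j\le F\qquad\text{for every node }n. \tag{5}$$
The routings form a nonempty polytope. Let $U(x)$ be the set of tiers with $x_j>0$.

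A plan is a pair $(S,x)$, where $S\in\mathcal S$ and $x$ is a vertex of this polytope. It uses $x_e$ units of each $e\in\mathcal E$ and $z_k$ units of storage in each $j\in S$. Reading from a tier outside $S$ needs a temporary copy, and we set
$$g(S,x)=z_k\sum_{n:\;U(x)_n\not\subseteq S_n}\big(c(U(x)_n)+c(S_n)\big)\le2Mc_{\max}. \tag{6}$$
The budgets are $(1-\varepsilon/4)FC_e$ for load and $(1-\varepsilon/4)L_j$ for storage. Let $(S^k,x^k)$ be the plans selected by Algorithm 1.

*Forwarding.* Order the objects by decreasing $a^k$. Replace $x^k$ by its expectation for the first $h^*$ objects, where $h^*$ is the least number for which every total load is at most $FC_e$. Such a number exists by (3). Call the resulting routings $\hat x^k$, and forward along them at constant rates during frame $t+1$.

*Caching.* Starting from the placements $S^k$, remove objects from each tier $j$ until their total size is at most $L_j-1$. Install the resulting placements $\hat S^k$ at the start of frame $t+2$. The spare unit of each tier holds temporary copies one at a time, according to the reading schedule in Appendix B.

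**Theorem 2 (Delay and Write Cost).** *Let $0<\varepsilon<1$, $B>0$ and $D\ge12B/(\varepsilon C_{\min})$. On every $(\varepsilon,B)$-feasible sequence, this policy obeys all constraints and has delay $D$ with probability one. For every $T$, its cost in $[0,T)$ satisfies*
$$\mathbb E\,\mathrm{cost}(T)\le\frac{16H+8}{\varepsilon}\,\mathrm{OPT}(T)+\frac{80Mc_{\max}\kappa^2(1+\ln\kappa)}{\varepsilon^2}\cdot\frac TD. \tag{7}$$

Slack in the rates alone is enough, at the price of larger constants.

**Corollary 1.** *Suppose that the benchmark may use all of each $L_j$, and keeps slack $\varepsilon$ only in link and readout rates. Then Theorem 2 holds with $\varepsilon/(4\kappa)$ in place of $\varepsilon$ in the budgets and in (7).*

Both statements are proved in Appendix B.

When storage is the only shared resource, a logarithmic number of extra slots removes the need for both the delay and the additive term.

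**Theorem 3 (Service Without Delay).** *Let objects have unit size. Suppose that each request names an object and a nonempty set of tiers, one of which must hold the object at once, and that there are no rate constraints. Let $0<\varepsilon\le1$, and let the integers $L_j$ and $h_j\ge1$ satisfy*
$$L_j\ge(1+\varepsilon)h_j+\frac3\varepsilon\ln(2\Phi),\qquad \Phi=\sum_j\frac{c_jL_j}{c_{\min}}.$$
*Then a randomized online policy with capacities $L_j$ has expected cost at most $(24H+12)/\varepsilon$ times the offline optimum with capacities $h_j$.*

The proof is in Appendix C. Take one node with $\ell$ tiers, any of which may serve any request. This is weighted $k$-server on a uniform metric, since an optimal schedule for that problem moves only on a miss and needs no duplicate copies. Here $H=\ln(\ell+1)$. For fixed $\varepsilon$ and tiers that are large compared with $\ln\Phi$, this improves both the augmentation and the ratio of [12].

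## 6 Lower Bounds

Fix $\varepsilon$ and $B$. Call an online policy a *$(\rho,\gamma,D)$-policy* if, on every $(\varepsilon,B)$-feasible sequence, it has delay $D$ and
$$\mathbb E\,\mathrm{cost}(T)\le\rho\,\mathrm{OPT}(T)+\gamma T+\text{const}\qquad\text{for all }T.$$
The constant may depend on anything except the sequence and $T$. All instances below have unit sizes, unit costs and one tier per caching node.

**Theorem 4 (Limits of Online Policies).**

*(a) Let $s,q\ge1$ be integers and $0<\varepsilon\le10^{-q-3}$. There are a bound $B$ and a network with $m=2s^q$ caches and $O(qm4^s)$ nodes and links with the following property. For every $D$, the catalog and cache sizes can be chosen so that every $(\rho,1,D)$-policy has*
$$\rho\ge10^{-3q-8}\,m/\varepsilon.$$

*(b) In the same setting with $q=1$ and $s\ge4$, every deterministic $(\rho,1,D)$-policy has $\rho\ge\varepsilon\,2^{m/4-3}$.*

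*(c) Let $\varepsilon\le1/5$ and $B=2$, and let $d\ge2$ and $D\ge1$ be integers. Consider $2^{d+1}$ objects, one cache of size $5\cdot2^{d-2}$ and one link, with both rates equal to $5/4$. Every $(\rho,\gamma,D)$-policy has $\rho\ge d/48$ or $\gamma\ge1/(576D)$.*

The proof is in Appendix D. Theorem 2 achieves $\gamma\le1$ with a delay independent of catalog and cache sizes. Part (a) with $q=1$ therefore shows that its ratio has the optimal order in $m$ and $\varepsilon$ simultaneously. Taking $s=q$ gives networks of size $m^{1+o(1)}$ and the bound $m^{1-o(1)}/\varepsilon$. Part (c) shows that the order $T/D$ is optimal for any ratio independent of cache size.

## 7 Conclusion and Future Work

With capacity slack and immediate access to objects, a cache network can follow arbitrary feasible demand at a delay and a competitive ratio that do not grow with its catalog or its caches. For $m$ caching nodes with boundedly many tiers and small $\varepsilon$, the best worst-case ratio is $\Theta(m/\varepsilon)$, and attaining it requires randomization.

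Two directions remain open. First, our hard networks are built from codes, and topologies such as trees may allow smaller ratios and efficient distributed policies. Second, we have shown that the additive term is optimal only in $T$ and $D$. Its dependence on $M$, $\kappa$ and $\varepsilon$ may be improvable.

## A Proof of Theorem 1

Independence holds because the prices and distributions are deterministic. The usage bound is (3). To bound the cost, first fix one object, omit its index, and absorb $z_k$ into the $c_j$. Write $f_t(S)=f_t(S;\pi_t)$ and
$$\varphi_t=\min_S\{W_t(S)-\theta(S)\}.$$

**Priced cost of one object.** By (4) and the triangle inequality,
$$W_t(S)\le W_t(S')+c(S\setminus S'). \tag{8}$$
This also holds for $t=0$. Together with $f_t\ge0$, it implies $W_t\ge W_{t-1}$.

Since $0<\theta_j<c_j$, we have $c(S\setminus S')-\theta(S)\ge-\theta(S')$, with equality for $S=S'$. Subtracting $\theta(S)$ from (4) therefore shows that $S_t$ minimizes $W_t-\theta$, and that
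$$\varphi_t=W_{t-1}(S_t)+f_t(S_t)-\theta(S_t)\ge\varphi_{t-1}+f_t(S_t).$$
Also, $S_0=\emptyset$ minimizes $W_0-\theta$, and $\varphi_0=0$. Hence
$$\sum_{t\le N}f_t(S_t)\le\varphi_N\le W_N(\emptyset). \tag{9}$$

**Writes of one object.** For the analysis, append a round with $f_{N+1}(\emptyset)=0$ and $f_{N+1}=\infty$ elsewhere. Then $W_{N+1}(\emptyset)=W_N(\emptyset)$ and $S_{N+1}=\emptyset$. Every admission is now followed by an eviction, so it suffices to count evictions.

Fix a tier $j$ at a node with $J$ tiers, and put $\lambda=\ln(1+J)$. By (1), the density of $\theta_j$ at any real $y$ is at most
$$\frac{\lambda}{c_j}\Big(\Pr[\theta_j>y]+\frac1J\Big). \tag{10}$$
Condition on the other coordinates of $\theta$, and define
$$\alpha_t=\min_{S\not\ni j}\{W_t(S)-\theta(S)\},\qquad \beta_t=\min_{S\ni j}\{W_t(S)-\theta(S\setminus\{j\})\}.$$
Both sequences are nondecreasing and do not depend on $\theta_j$. We have $\varphi_t=\min(\alpha_t,\beta_t-\theta_j)$, and almost surely $j\in S_t$ exactly when $\theta_j>\beta_t-\alpha_t$.

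Put $\tau=\beta_{t-1}-\alpha_{t-1}$ and $\Delta_t=\beta_t-\beta_{t-1}$. An eviction from $j$ in round $t$ requires $\tau<\theta_j\le\tau+\Delta_t$. By (10),
$$c_j\Pr[j\in S_{t-1}\setminus S_t]\le\lambda\int_\tau^{\tau+\Delta_t}\Pr[\theta_j>y]\,dy+\frac{\lambda\Delta_t}{J}.$$
The integral equals $\mathbb E\min((\theta_j-\tau)^+,\Delta_t)$. If $\theta_j>\tau$, then $j\in S_{t-1}$ and
$$\varphi_t-\varphi_{t-1}\ge\min(\alpha_{t-1},\beta_t-\theta_j)-(\beta_{t-1}-\theta_j)=\min(\theta_j-\tau,\Delta_t).$$
Consequently,
$$c_j\Pr[j\in S_{t-1}\setminus S_t]\le\lambda\,\mathbb E\big[\mathbf 1_{\{j\in S_{t-1}\}}(\varphi_t-\varphi_{t-1})\big]+\frac{\lambda\Delta_t}{J}.$$

We have $\beta_0=c_j$, and (8) gives $\beta_{N+1}\le W_N(\emptyset)+c_j$. Thus $\sum_t\Delta_t\le W_N(\emptyset)$. Now remove the conditioning, and sum over $t\le N+1$ and the $J$ tiers of the node. At most one of these tiers lies in $S_{t-1}$, and $\varphi_{N+1}\le W_N(\emptyset)$. The sum is therefore at most $2\lambda W_N(\emptyset)$. Summing over nodes,
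$$\mathbb E\sum_{t\le N}c(S_t\setminus S_{t-1})\le2H\,W_N(\emptyset). \tag{11}$$

**All objects.** Let $V=\sum_kW_N^k(\emptyset)$ and $P=\sum_{t\le N}\pi_t\cdot b$. Let $\Gamma$ be the algorithm's expected total surcharge. By (3) and (9),
$$\Gamma+P\le V.$$
Unrolling (4) shows that $W_N^k(\emptyset)$ is at most the cost of any plan sequence for $k$ plus its priced usage. Applying this to the reference gives
$$V\le Z+(1-\delta)P\le Z+(1-\delta)V.$$
Hence $V\le Z/\delta$. By (11), the expected cost is at most $\Gamma+2HV\le(2H+1)Z/\delta$. ∎

## B Proof of Theorem 2 and Corollary 1

Only the first $N=\lfloor T/F\rfloor$ rounds can cause cost before time $T$. The hypothesis on $D$ says that $B\le\varepsilon FC_{\min}/4$.

**A reference.** Fix an $(\varepsilon,B)$-schedule. In round $t$, give each object the placement that it has just before frame $t$. Route the volume that both arrives and is removed in that frame as the schedule does, deleting cycles. Send the remaining volume, at most $B$ in total, to the sources.

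Condition (5) holds because the schedule keeps an object in only one tier of a node at a time. The load on $e$ is at most
$$(1-\varepsilon)FC_e+B\le(1-3\varepsilon/4)FC_e, \tag{12}$$
and storage usage is at most $(1-\varepsilon)L_j$. Since $1-3\varepsilon/4\le(1-\varepsilon/2)(1-\varepsilon/4)$, this selection has slack $\delta=\varepsilon/2$.

Its changes of placement cost no more than the schedule does. Next consider a term of (6). It is at most $z_k\big(c(U(x)_n\setminus S_n)+2c(S_n)\big)$. The schedule admitted $k$ to each tier of the nonempty set $U(x)_n\setminus S_n$ during the frame. It must therefore also have evicted the copy in $S_n$, if there was one. Thus surcharges charge each copy at most once for its admission and twice for its eviction. The total is at most four times the schedule's cost.

The routings need not be vertices. However, each routing $x$ is a mixture of vertices $x'$ with $U(x')\subseteq U(x)$, and $g$ is monotone in $U$. This gives a random reference with the same expected usage and no greater cost. By Theorem 1, the expected control plane cost is at most
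$$(16H+8)\,\mathrm{OPT}(T)/\varepsilon. \tag{13}$$

Every unit of volume loads some element of $\mathcal E$. Hence (12) also gives $\sum_ka^k\le A:=\kappa FC_{\min}$ in each frame.

**Changes of routing.** Number the objects by decreasing $a^k$. Then $\sum_{k>h}(a^k)^2\le A^2/(h+1)$. Suppose that the first $h$ routings are replaced by their means. The expected load on $e$ is still at most $(1-\varepsilon/4)FC_e$, and the other routings are independent. Hoeffding's inequality and a union bound give
$$\Pr[h^*>h]\le\kappa\exp\Big(-\frac{\varepsilon^2(h+1)}{8\kappa^2}\Big).$$
It follows that
$$\mathbb E h^*\le\int_0^\infty\min\big(1,\kappa e^{-\varepsilon^2y/(8\kappa^2)}\big)\,dy=\frac{8\kappa^2(1+\ln\kappa)}{\varepsilon^2}.$$
By (6), the replacements raise the expected surcharge by at most $16Mc_{\max}\kappa^2(1+\ln\kappa)/\varepsilon^2$ per round.

**Changes of placement.** Let $X_j=\sum_kz_k\mathbf 1_{\{j\in S^k\}}$. Its mean is at most $(1-\varepsilon/4)L_j$ and its variance is at most $L_j$. Apply $(y-v)^+\le y^2/(4v)$ with $y=X_j-\mathbb EX_j$ and $v=\varepsilon L_j/4$. This gives $\mathbb E(X_j-L_j)^+\le1/\varepsilon$. The size removed from tier $j$ is at most $(X_j-L_j)^++2$, so its expectation is at most $3/\varepsilon$.

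For each object, the definitions give
$$c(\hat S_t\setminus\hat S_{t-1})\le c(S_t\setminus S_{t-1})+c(S_{t-1}\setminus\hat S_{t-1}),$$
$$g(\hat S_t,\hat x_t)\le g(S_t,\hat x_t)+z_kc(S_t\setminus\hat S_t).$$
The removals thus add at most $6Mc_{\max}/\varepsilon$ per round in expectation.

**The reading schedule.** Consider a node with $J\ge1$ tiers. Object $k$ needs time $\hat x_j^k/C_j$ on tier $j$. The total time of each tier is at most $F$ by the choice of $h^*$. The total time of each object is at most $F$ by (5).

Start with each object in its own group, and merge two groups whenever their combined time is at most $F$. The overall time is at most $JF$, so at most $2J$ groups remain. Pad the group-by-tier matrix of times with idle time to obtain a $2J\times2J$ matrix whose rows and columns all sum to $F$.

By the Birkhoff–von Neumann theorem, this matrix is a nonnegative combination of at most $4J^2$ permutation matrices, with total weight $F$. The frame thus splits into at most $4J^2$ intervals, in each of which groups are matched to tiers. Within the time allotted to a group, a tier reads the group's objects one after another. No object is read from two tiers of the node at once, and there are at most $4J^3$ interruptions.

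An object that is read at this node only from its tier in $\hat S^k$ needs no write. For any other object read here, evict its resident copy at the node, if any, and restore it at the end of the frame. For each uninterrupted reading, admit the object to the tier's spare unit and then evict it.

This obeys the storage limits and the rule of one tier per node. Over all nodes, it costs at most $\sum_kg(\hat S^k,\hat x^k)+4M^3c_{\max}$. All requests of frame $t$ are removed by the end of frame $t+2$, so the delay is at most $3F=D$.

**Total.** Since $M\le\kappa$, the three additions to (13) total at most $26Mc_{\max}\kappa^2(1+\ln\kappa)/\varepsilon^2$ per round. There are $N\le3T/D$ rounds, which proves (7). ∎

For Corollary 1, put $\varepsilon'=\varepsilon/(4\kappa)$. With probability $1-\varepsilon'$, use the reference above. Otherwise, cache nothing and send all requests to their sources, at zero cost. Expected storage usage is at most $(1-\varepsilon')L_j$. By (12), expected load is at most
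$$(1-3\varepsilon/4)FC_e+\varepsilon'A\le(1-\varepsilon')FC_e.$$
This reference has slack $\varepsilon'/2$ for the new budgets, and the rest of the proof applies with $\varepsilon'$. ∎

## C Proof of Theorem 3

Let each request be a round. The plans of the requested object are the placements that serve it, and every other object may take any placement. There are no surcharges. The only resources are storage, with budgets $b_j=(1+\varepsilon/2)h_j$. The offline optimum is a reference with slack $\varepsilon/3$. By Theorem 1, a run of Algorithm 1 has expected cost $Y\le(6H+3)\,\mathrm{OPT}/\varepsilon$.

Put $\sigma=\varepsilon/3$, so that $(1+\sigma)b_j\le(1+\varepsilon)h_j$. If $X$ is a sum of independent indicators with mean at most $b_j$, then
$$\Pr[X\ge L_j]\le\exp\big((\sigma+\sigma^2)b_j-\sigma L_j\big)\le\frac1{2\Phi}. \tag{14}$$
Say that a run *fits* in a round if it obeys all capacities $L_j$. Since $M\le\Phi$, it fits with probability at least $1/2$.

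A run stops fitting only when some object is admitted to some tier $j$ in a round in which $j$ holds at least $L_j$ other objects. For a given object, tier and round, these two events are independent. The expected number of admissions is at most $Y/c_{\min}$. By (14), the expected number of changes between fitting and not fitting, in either direction, is at most $Y/(c_{\min}\Phi)$.

Take independent runs numbered $1,2,\dots$, and in each round use the placements of the first run that fits. Consider round $t$, and let $i$ be the smaller of the indices used in rounds $t-1$ and $t$. None of the runs before $i$ fits in round $t-1$. For a fixed $i$, this event has probability at most $2^{1-i}$ and is independent of run $i$.

If the two indices agree, the policy pays what run $i$ pays. Otherwise, run $i$ has changed its status, and the policy pays at most $\sum_jc_jL_j=c_{\min}\Phi$. The expected total is at most $\sum_{i\ge1}2^{1-i}(Y+Y)=4Y$. ∎

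## D Proof of Theorem 4

Notation in this appendix is local. Each construction describes a *phase*, and the analysis allows any cache contents at its start. Repeating phases, with fresh randomness in (a) and (c), removes the additive constant. A $(\rho,\gamma,D)$-policy must therefore satisfy, per phase and in expectation,
$$\text{online cost}\le\rho\cdot\text{offline cost}+\gamma\cdot\text{duration}. \tag{15}$$

### Part (a)

**Codes.** Take a maximal binary linear code of length $s$ that contains the all-ones word and has distance at least $s/10$. By maximality, every word is within distance $s/10$ of the code. A ball of that radius has at most $2^{s/2}$ points, so the dimension is at least $s/2$. Call this the *base code*.

Let $I=\{1,\dots,s\}^q$ and $n=s^q$. The *tensor code* consists of the words in $\{0,1\}^I$ whose restriction to every axis-parallel line is a base codeword. Its dimension is the $q$-th power of the base dimension. Hence there is a set $I^*\subseteq I$ with $|I^*|\ge10^{-q}n$ on which a uniform codeword has independent uniform bits. Put
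$$\eta=52\cdot10^q\varepsilon\le\frac1{16},\qquad R=2\Big\lfloor\frac1{256\eta^2}\Big\rfloor,\qquad r=\Big\lceil\frac{nR}{\varepsilon^2}\Big\rceil.$$

**Network.** There is a caching node $(p,a)$ for each $p\in I$ and $a\in\{0,1\}$. We identify a word $w$, on $I$ or on a line, with the set of caches $(p,w_p)$. For each line and each subset $Q$ of its $2s$ caches, a cacheless *check node* has links to the members of $Q$. A check node is *active* if $Q$ meets every base codeword on its line.

A set $S$ of caches meets $Q$ for every active check node exactly when $S$ contains a base codeword on every line. Indeed, if $S$ contains none on some line, its complement in that line's caches is active. We call a set with this property *valid*.

All caching and check nodes have links to a gateway. The gateway is joined to the common source by a *bottleneck* link of rate $(1/2-\eta+2\varepsilon)r$. Let $B=r(1+\lceil1/\varepsilon\rceil\nu)$, where $\nu$ is the number of check nodes. All other link and readout rates are $4B$.

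Given $D$, take $K$ objects, where $K$ is a sufficiently large multiple of $r$, and divide them into blocks of size $r$. Each cache has size $(1/2+2\varepsilon)K$.

**Demand.** At the start of a phase, draw an independent uniform tensor codeword $w^k$ for each object. For each $i\in I^*$ in turn, run $R$ rounds. In each round, draw independent *hints* $h^k\in\{0,1\}$, where $h^k=w_i^k$ with probability $1/2+\eta$.

A round consists of $n$ identical *passes*, and a pass issues one block per unit of time. Each object $k$ of the block is requested once at $(i,h^k)$ and $\lceil1/\varepsilon\rceil$ times at every active check node.

**Offline cost.** Any block can be served within its unit of time, by forwarding in the first half and reading temporary copies in the second. This needs one spare unit per cache. Thus every such sequence is $(\varepsilon,B)$-feasible, at cost $O(K)$ per phase for fixed $s$, $q$ and $\varepsilon$.

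With probability tending to one as $K$ grows, no cache belongs to more than $(1/2+\varepsilon)K$ of the words $w^k$. In that case, store each $k$ on $w^k$, at cost at most $nK$. A spare unit remains, and all check requests are hits.

If a block has at most $(1/2-\eta+\varepsilon)r$ wrong hints, send those requests through the bottleneck. Otherwise, serve them with temporary copies, at cost at most $r$. By Chebyshev's inequality, the second case has probability at most $1/(4r\varepsilon^2)$. A phase has at most $n^2R$ passes, so these copies cost at most $nK$ in expectation. For large $K$, the expected offline cost of a phase is at most $3nK$.

**Quiet passes.** Call a pass *quiet* if the online policy makes at most $\varepsilon K$ admissions during it. Let $X^k$ be the placement of $k$ just before a quiet pass.

Set aside the objects admitted during the pass and those in its last $\lceil D\rceil+1$ blocks. For large $K$, there are at most $2\varepsilon K$ of them. Every other request of the pass is served within the pass, either from $X^k$ or through the bottleneck. The bottleneck carries at most $(1/2-\eta+2\varepsilon)K\le K$ in that time. This has three consequences.

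1. At most $3\varepsilon K$ of the sets $X^k$ are invalid. Each invalid object not set aside sends at least $1/\varepsilon$ through the bottleneck.
2. At least $(1/2+\eta-4\varepsilon)K$ objects have $(i,h^k)\in X^k$.
3. For each $p$, at most $7\varepsilon K$ objects are in both $(p,0)$ and $(p,1)$. These caches hold at most $(1+4\varepsilon)K$ copies, and every valid object uses at least one.

**A pair of rounds.** Split the $R$ rounds for $i$ into consecutive pairs. We show that each pair costs at least $\varepsilon Kn$ with probability at least $1/2$.

A round with no quiet pass already costs this much. Let $X$ and $X'$ be the placements before the first quiet pass of each of the two rounds, using the first pass if there is no quiet one. Define $g^k=1$ if $(i,1)\in X^k$, and $g^k=0$ otherwise.

Condition on the policy's random choices and on all hints before the second round. These determine $g^k$. The second round's hints $h^k$ remain independent, and
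$$\Pr[h^k=g^k]\le\tfrac12+\eta\mu_k,$$
where $\mu_k$ is the absolute value of the conditional mean of $(-1)^{w_i^k}$.

Unconditionally, the $\mu_k$ are i.i.d. Their mean is the total variation distance between the laws of the earlier hints for $(k,i)$ under the two values of $w_i^k$. One hint contributes relative entropy $2\eta\ln\frac{1+2\eta}{1-2\eta}\le16\eta^2$. Pinsker's inequality gives $\mathbb E\mu_k\le\sqrt{8R\eta^2}\le1/4$. Apply Hoeffding's inequality first to the $\mu_k$ and then to the hints. For large $K$, with probability at least $1/2$,
$$\#\{k:h^k=g^k\}\le(1/2+\eta/2)K. \tag{16}$$

Assume (16), and assume that both rounds have quiet passes. Call $(k,p)$ *irregular* if $X^k$ or $X'^k$ is invalid or contains both caches at $p$. By facts 1 and 3, at most $20\varepsilon K$ objects are irregular at any given $p$. Call $(k,p)$ *flipped* if it is not irregular and $X^k$ and $X'^k$ use different caches at $p$. Each flipped pair requires its own admission between the two passes.

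Let $I_a$ be the set of points that agree with $i$ in coordinates $a+1,\dots,q$. Let $y_a$ be the fraction of flipped pairs among all $(k,p)$ with $p\in I_a$. Fact 2 for $X'$, together with (16), gives $y_0\ge\eta/2-24\varepsilon$.

Suppose that $(k,p)$ is flipped. On any line through $p$, the sets $X^k$ and $X'^k$ contain base codewords that differ at $p$. They then differ in at least $s/10$ positions, each of which is flipped or irregular. The lines in direction $a+1$ through the points of $I_a$ partition $I_{a+1}$. Hence $y_{a+1}\ge y_a/10-20\varepsilon$, and
$$y_q\ge10^{-q}(\eta/2-24\varepsilon)-\tfrac{200}{9}\varepsilon\ge\varepsilon.$$
The pair of rounds thus costs at least $\varepsilon Kn$, as claimed.

**The ratio.** The expected online cost of a phase is at least $|I^*|R\,\varepsilon Kn/4$. Its duration is $|I^*|RnK/r$, which is at most half of this quantity. Using (15) and $R\ge1/(256\eta^2)$,
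$$\rho\ge\frac{|I^*|R\varepsilon}{24}\ge\frac{10^{-3q}\,n}{24\cdot256\cdot52^2\,\varepsilon}\ge10^{-3q-8}\,\frac m\varepsilon.$$

### Part (b)

Use the same network with $q=1$. The base code consists of $P\ge2^{s/2-1}$ complementary pairs, and $P$ is even. At the start of a phase, all pairs are *alive* for every object.

The phase has $P$ rounds of $s$ passes, with no hints. In each pass, object $k$ is requested $\lceil1/\varepsilon\rceil$ times at every check node whose set meets all its alive words. As in part (a), every such sequence is feasible.

After each round except the last, remove one alive pair for each object. If the round had a quiet pass, and the placement $X^k$ before the first such pass contains an alive word, remove that word's pair. Otherwise remove any alive pair. The policy is deterministic, so this sequence can be fixed in advance.

Facts 1 and 3 hold with "valid" meaning "contains an alive word". Suppose that two consecutive rounds both have quiet passes. An object that is valid in both contains the removed word in the first and a different codeword in the second. The number of flipped pairs is therefore at least
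$$(1-6\varepsilon)Ks/10-20\varepsilon Ks\ge\varepsilon Ks.$$
A round without a quiet pass also costs at least $\varepsilon Ks$. The phase thus costs at least $P\varepsilon Ks/2$, and its duration $PsK/r$ is at most half of this.

The offline schedule stores, for each object, one word of its last alive pair. By Hoeffding's inequality, independent fair choices put at most $(1/2+\varepsilon)K$ objects in every cache with positive probability. Fix such a choice. It serves the whole phase at cost at most $sK$. By (15), $\rho\ge\varepsilon P/4\ge\varepsilon2^{m/4-3}$.

### Part (c)

Let $n=2^d$. Name the objects $(x,a)$, with $x\in\mathbb F_2^d$ and $a\in\mathbb F_2$, and let $e_i$ be the $i$-th unit vector. At the start of a phase, draw $w\in\mathbb F_2^d$ uniformly. Stage $i=1,\dots,d$ goes through the $2n$ pairs of the two perfect matchings
$$\{(x,0),(x,1)\}\qquad\text{and}\qquad\{(x,a),\,(x+e_i,\,a+w_i+1)\}.$$
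For each pair, both objects are requested at the caching node once per unit of time, for $6D$ units. A phase lasts $12nDd$ units.

The set $\{(x,w\cdot x):x\in\mathbb F_2^d\}$ contains one object of every requested pair. Caching it, and sending the other requests over the link, gives an $(\varepsilon,2)$-schedule with cost at most $n$ per phase.

The online policy must hold an object of each pair at some time during that pair's $6D$ units. Otherwise, the first $10D$ of its requests must cross the link during this period, while the link carries only $7.5D$.

For stage $i$, partition the objects into the $n/2$ quadruples $\{x,x+e_i\}\times\mathbb F_2$. The cache has size $5n/4$, so at the start of the stage at most $5n/12$ quadruples have three or more cached objects. At least $n/12$ quadruples therefore contain two uncached objects.

The bit $w_i$ is independent of the cache contents at that time. Each of the six pairs in a quadruple is thus requested with probability at least $1/2$. The stage forces at least $n/24$ admissions in expectation, and (15) gives
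$$\rho n+12\gamma nDd\ge dn/24.$$
Hence $\rho\ge d/48$ or $\gamma\ge1/(576D)$. ∎
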